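# A complexity threshold for large-scale trace ratio problems with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix-vector products are needed to solve the regularized trace ratio problem in multigroup classification. The groups are Gaussian, with a bounded between-group matrix and a common well-conditioned covariance matrix with regular spectrum. The dimension $p$ is proportional to, and smaller than, the sample size. If the number of groups and the reduced dimension $k$ are bounded, relative accuracy $\varepsilon$ costs $\min\{\varepsilon^{-1/2},(\alpha-\alpha_k)_+^{-1},p^{1/3}\}$ products. Here $\alpha$ is the (bounded) regularization parameter and $\alpha_k$ is an explicit threshold. For $k\le p^{1-c}$ and $O(k)$ groups, the cost below a similar threshold is $\min\{k\varepsilon^{-1/2},k^{2/3}p^{1/3}\}$. Both statements hold up to factors $p^{o(1)}$ and $\log(1/\varepsilon)$ and an additive term $k$. The lower bounds apply to all adaptive randomized algorithms, even those that know the population covariance and can solve linear systems with the within-group matrix exactly. A block Krylov method attains the upper bounds.

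**Keywords:** Trace ratio, matrix-vector complexity, regularization, eigengap, Wishart matrix, Fisher's discriminant analysis.

## 1. Introduction

Let $A$ and $B$ be the between-group and pooled within-group covariance matrices of $n$ observations in $\mathbb R^p$, divided into $g$ groups. Given $k<p$ and $\alpha\ge0$, the regularized trace ratio problem (TR; cf. [13, 17]) is

$$\rho^*=\max_{V^TV=I_k}\rho(V),\qquad \rho(V)=\frac{\operatorname{tr}(V^TAV)}{\operatorname{tr}(V^T(B+\alpha I)V)}.\tag{1}$$

Its usual competitor is Fisher's discriminant analysis (FDA), which takes the leading generalized eigenvectors of $(A,B)$. As $A$ has rank at most $g-1$, FDA requires only $g-1$ linear solves with $B$. Statistical comparisons of the two methods appear in [1, 9].

Ferrandi, Hochstenbach and Oliveira [8] propose a Davidson type method for (1) and report two very different behaviors. On synthetic data, TR and FDA take 25 and 23 matrix-vector products. On regularized Fashion MNIST data they take 6917 and 163, and the eigengap of TR is below $10^{-5}$. These authors leave open how TR should be regularized, the obstacle being that the gap depends on the unknown $\rho^*$. Their results also raise the question of whether a better algorithm or preconditioner could make TR as cheap as FDA.

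We answer both questions for the Gaussian model of Section 3, in which $p$ is proportional to $n$. There is an explicit threshold $\alpha_k$ such that, for bounded $g$ and $k$, the optimal cost of relative accuracy $\varepsilon$ is

$$k\,\min\Big\{\frac1{\sqrt\varepsilon},\ \frac1{(\alpha-\alpha_k)_+},\ \Big(\frac pk\Big)^{1/3}\Big\},\tag{2}$$

up to factors $p^{o(1)}$ and $\log(1/\varepsilon)$ and an additive term $k$. The same formula holds for growing $k$ and $g=O(k)$, provided that $\alpha$ lies below a possibly smaller threshold (Corollary 11). The lower bound remains valid if an exact solve with $B$ counts as one product. Thus, below the threshold, the operation that settles FDA in $g-1$ steps is of no essential help for TR.

Lower bounds on matrix-vector complexity are known for eigenvalue problems [5, 15], low-rank approximation [3, 16] and linear systems [6]. These works construct a hard input distribution. Here the distribution is prescribed by the application, the covariance need not be isotropic, and the matrix to be diagonalized depends on $\rho^*$. The scale $p^{1/3}$ is familiar from truncated tridiagonal models of Gaussian matrices [7], which correspond to the Lanczos method.

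Our starting point is the observation of Braverman, Hazan, Simchowitz and Woodworth [5] that adaptive products with a Wishart matrix leave a smaller Wishart matrix unexplored. We extend it to linear solves. We then use it to bound the number of small Ritz values that an adaptive algorithm can produce by the number of small eigenvalues that *fixed* linear constraints can remove. We estimate the latter with the local law of Knowles and Yin [10] and the classical spectral shift formula of Krein. The threshold arises from the detachment of outlying eigenvalues, as in [2, 4].

Section 2 collects facts about TR, and Section 3 introduces the model and the thresholds. Lower and upper bounds are proved in Sections 4 and 5. Section 6 treats the eigengap and the choice of $\alpha$, and Section 7 concludes.

For a symmetric matrix or a definite pair, $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues in decreasing order, and $\nu_1\le\nu_2\le\cdots$ are those in increasing order. We write $S_{\mathcal L}$ for the compression of $S$ to a subspace $\mathcal L$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Also, $t_+=\max\{t,0\}$ and $1/0=\infty$.

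## 2. Overview of the regularized trace ratio problem

Let $B$ be symmetric positive definite (SPD), and let $A=HH^T\ne0$ with $H\in\mathbb R^{p\times(g-1)}$. Define

$$D(\rho)=B-A/\rho,\qquad D=D(\rho^*).$$

In this notation, the characterization in [17, Thm. 3.4] reads as follows.

**Proposition 1.** *The maximizers of (1) are the orthonormal bases of eigenspaces of $D$ belonging to its $k$ smallest eigenvalues. Moreover, $\sum_{l\le k}\nu_l(D)=-k\alpha$.*

The relative error $\operatorname{err}(V)=1-\rho(V)/\rho^*$ therefore satisfies

$$e(V):=\operatorname{tr}(V^TDV)-\sum_{l\le k}\nu_l(D)=\operatorname{err}(V)\,\operatorname{tr}(V^T(B+\alpha I)V).\tag{3}$$

Since $\rho^*\ge\|A\|/(k\|B+\alpha I\|)$, we have $\|D\|\le(k+1)\|B+\alpha I\|$. Weyl's inequalities give

$$\nu_l(D(\rho))\le\nu_l(B)\le\nu_{l+g-1}(D(\rho)).\tag{4}$$

Put $G(z)=(B-zI)^{-1}$ and $F(z)=H^TG(z)H$. For real $x<\nu_1(B)$, let $\phi_l(x)=\lambda_l(A,B-xI)$. These are the eigenvalues of $F(x)$, padded with zeros. A congruence with $(B-xI)^{-1/2}$ shows that

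$$\nu_l(D(\rho))-x\quad\text{and}\quad\rho-\phi_l(x)\quad\text{have the same sign.}\tag{5}$$

## 3. Classification task with Gaussian groups

Group $i$ consists of $n_i$ observations from $\mathcal N_p(\mu_i,\Sigma)$, and all observations are independent. Let $N=n-g$ and $A=\sum_i(n_i/n)(\bar x_i-\bar x)(\bar x_i-\bar x)^T$. By the usual decomposition of Gaussian samples,

$$B=N^{-1}\Sigma^{1/2}XX^T\Sigma^{1/2},\qquad H=M+n^{-1/2}\Sigma^{1/2}Z.$$

Here $X\in\mathbb R^{p\times N}$ and $Z\in\mathbb R^{p\times(g-1)}$ are independent standard Gaussian matrices, and $MM^T$ is the population version of $A$. For a constant $c_0\in(0,1)$, we assume:

- **(A1)** $c_0\le p/N\le1-c_0$, $\ c_0I\preceq\Sigma\preceq c_0^{-1}I$, $\ \|M\|\le c_0^{-1}$, and $0\le\alpha\le c_0^{-1}$.
- **(A2)** $2\le g\le k/c_0$ and $k\le p^{1-c_0}$.
- **(A3)** The edges and bulk components of the Marchenko–Pastur law of $(\Sigma,N)$ are regular in the sense of [10, Def. 2.7], uniformly in $p$.

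Assumption (A3) excludes outliers of $B$ and nearly touching components of its spectrum. It holds for $\Sigma=I$. It also holds when $p/N$ converges and the eigenvalues of $\Sigma$ fill an interval with a limiting density bounded above and below [10, Ex. 2.8 and 2.9].

Fix an arbitrarily small $\omega\in(0,c_0/6)$ and set

$$\zeta=p^{\omega}(k/p)^{1/3}=o(1).$$

Unless stated otherwise, (A1)–(A3) are in force and $p$ is sufficiently large. The positive constants $c,C$ may change between occurrences. They, and all $o(1)$ terms, depend only on $c_0$, $\omega$ and the regularity constants.

### 3.1. The thresholds

Let $h(u)=1-N^{-1}\operatorname{tr}(\Sigma(\Sigma-uI)^{-1})$. On $u<\nu_1(\Sigma)$, the function $uh(u)$ is strictly concave, with derivative $1-N^{-1}\operatorname{tr}(\Sigma^2(\Sigma-uI)^{-2})$. It attains its maximum $\lambda_-$ at some $\xi>0$. The number $\lambda_-$ is the lower edge of the Marchenko–Pastur law. Regularity of this edge gives $\lambda_-\ge c$ and $\nu_1(\Sigma)-\xi\ge c$.

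Let $u(z)$ be the solution of $uh(u)=z$ with $u\le\xi$ if $z\le\lambda_-$, and with $\operatorname{Im}u>0$ if $\operatorname{Im}z>0$. In the notation of [10], $u=-1/m$. The deterministic counterparts of $G$ and $F$ are

$$\Pi(z)=(h(u(z))\Sigma-zI)^{-1},\qquad \Phi(z)=M^T\Pi(z)M+n^{-1}\operatorname{tr}(\Sigma\Pi(z))\,I_{g-1}.$$

For $x<\lambda_-$, the function $h(u(x))$ is decreasing and lies in $[c,1]$, so $\Pi'(x)\succeq\Pi(x)^2$. Consequently,

$$cI\preceq\Phi(\lambda_-)\preceq CI,\qquad \Phi'(x)\succeq cI\ \text{ on bounded intervals},\qquad\|\Phi(x)\|\le C/|x|\ \text{ for }x<0.\tag{6}$$

The second derivative of $uh(u)$ at $\xi$ lies in $[-C,-c]$. Also, $\Pi=h(u)^{-1}(\Sigma-uI)^{-1}$ is bounded and analytic in a fixed disc around $u=\xi$, and its derivative at $\xi$ lies between $cI$ and $CI$. Inverting $z=uh(u)$ gives, for $|z-\lambda_-|\le c$,

$$\|\Pi(z)-\Pi(\lambda_-)\|\le C|z-\lambda_-|^{1/2},\qquad \Phi(z)=\Phi(\lambda_-)-\sqrt{\lambda_--z}\;\Phi_1+O(|z-\lambda_-|),\tag{7}$$

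with $cI\preceq\Phi_1\preceq CI$ and the principal square root.

Let $\bar\phi_l(x)=\lambda_l(\Phi(x))$, with $\bar\phi_l=0$ for $l\ge g$, and put $\rho_l=\bar\phi_l(\lambda_-)$. For $0<\rho\le\rho_l$, let $\bar x_l(\rho)\le\lambda_-$ solve $\bar\phi_l(x)=\rho$. For $\rho>\rho_l$, let $\bar x_l(\rho)=\lambda_-$. By (5), $\bar x_l(\rho)$ is the natural prediction for $\nu_l(D(\rho))$. For $r\le k$, define the *thresholds*

$$\alpha_r=-\frac1k\sum_{l\le k}\bar x_l(\rho_r)\quad\text{if }r\le g-1,\qquad\alpha_r=\infty\quad\text{if }r\ge g.\tag{8}$$

Then $-\lambda_-=\alpha_1\le\dots\le\alpha_k$. Informally, $\alpha_r$ is the amount of regularization at which $\nu_r(D)$ detaches from the spectrum of $B$.

**Example 2.** Let $\Sigma=I$, $\gamma=p/N$, $k\le g-1$ and $\ell_l=\lambda_l(M^TM)+p/n$. With $s=1-\gamma-u$, one finds $\bar\phi_l=\ell_l/s$ and $x=-\psi(s)$, where $\psi(s)=s-s/(s+\gamma)$. The edge corresponds to $s=\sqrt\gamma-\gamma$. Hence

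$$\alpha_k=\frac1k\sum_{l\le k}\psi\big((\sqrt\gamma-\gamma)\,\ell_l/\ell_k\big).$$

Equal values $\ell_l$ give $\alpha_k=-\lambda_-<0$. For $g=3$, $k=2$ and $\gamma=1/2$, the threshold is positive exactly when $\ell_1/\ell_2>\sqrt2+\sqrt3$. A moderate imbalance between the discriminant directions therefore places unregularized TR below the threshold.

### 3.2. The location of the optimal trace ratio

Let $\vartheta=c_0/16$. By (6), we can fix $C_1$ such that $\bar x_l(\rho_{g-1})\ge1-C_1$ for all $l$. Let $\mathcal D$ consist of the real interval $[-C_1,\lambda_--p^{\omega-2/3}]$ and the points

$$z_\eta=\lambda_-+\eta(1+\mathrm i\vartheta),\qquad p^{\omega-2/3}\le\eta\le c.$$

We use the following forms of eigenvalue rigidity and the anisotropic local law [10, Sec. 3.2].

**Proposition 3.** *(a) With probability $1-o(1)$, $\|B\|\le C$ and, for all $l\le cp$,*
$$c(l/p)^{2/3}-p^{\omega/2-2/3}\le\nu_l(B)-\lambda_-\le C(l/p)^{2/3}+p^{\omega/2-2/3}.$$

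*(b) For deterministic unit vectors $a,b$, with probability at least $1-p^{-4}$,*
$$|a^T(G(z)-\Pi(z))b|^2\le p^{\omega-1}|z-\lambda_-|^{-1/2}\qquad\text{for all }z\in\mathcal D.$$

For real $z$ at a fixed distance from the spectrum, including $z\le0$, part (b) follows from the version for complex $z$ by Cauchy's formula. Uniformity in $z$ follows from a net argument.

The columns of $H$ are independent of $B$ and have bounded norms with probability $1-o(1)$. By Gaussian concentration, the entries of $H^T\Pi(z)H-\Phi(z)$ are $O(p^{(\omega-1)/2})$, uniformly on $\mathcal D$, also with probability $1-o(1)$. Applying (b) to each pair of columns gives

$$\|F(z)-\Phi(z)\|_F^2\le Cp^{-2\omega}\,k\zeta^3\,|z-\lambda_-|^{-1/2}\qquad(z\in\mathcal D).\tag{9}$$

Let $\mathcal G$ be the event, of probability $1-o(1)$, on which (9) and the bounds in (a) hold. On $\mathcal G$,

$$|\nu_l(B)-\lambda_-|=o(\zeta^2)\qquad(l\le k+1).\tag{10}$$

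**Proposition 4.** *On $\mathcal G$, the following hold.*

*(a) For each $r\le k$, $\ \rho^*\ge\rho_r-C\big((\alpha-\alpha_r)_++\zeta\big)$.*

*(b) If $\alpha-\alpha_k\ge k^{1/3}\zeta$, then $\nu_k(D)\le\lambda_--c(\alpha-\alpha_k)^2$.*

*Proof.* (a) We may assume $r\le g-1$. Put $\rho=\rho_r-\zeta>0$ and $\mathcal I=[-C_1,\lambda_--\zeta^2]$. Writing $|\cdot|$ for length, (4), (5), (10) and the definition of $\bar x_l$ give, for $l\le k$,

$$\lambda_-+\zeta^2-\nu_l(D(\rho))\ge|\{x\in\mathcal I:\phi_l(x)>\rho\}|,$$
$$\lambda_--\zeta^2-\bar x_l(\rho_r)\le|\{x\in\mathcal I:\bar\phi_l(x)>\rho_r\}|.$$

By the Hoffman–Wielandt inequality, at most $\|F(x)-\Phi(x)\|_F^2/\zeta^2$ indices $l$ satisfy both $\bar\phi_l(x)>\rho_r$ and $\phi_l(x)\le\rho$. By (9), the integral of this number over $\mathcal I$ is $o(k\zeta)$. Therefore

$$a(\rho):=-\frac1k\sum_{l\le k}\nu_l(D(\rho))\ge\alpha_r-\zeta.$$

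The function
$$t\mapsto t\,(a(t)+\nu_1(B))=k^{-1}\max_{V^TV=I_k}\operatorname{tr}\big(V^T[A-t(B-\nu_1(B)I)]V\big)$$
is non-increasing, and $a(\rho^*)=\alpha$. Thus either $\rho^*\ge\rho$, or
$$\rho^*(\alpha+\nu_1(B))\ge\rho\,(\alpha_r-\zeta+\nu_1(B)).$$
Since $\nu_1(B)\ge c$ and $\rho\le C$, the claim follows.

(b) Here $k\le g-1$. Put $t=c_2(\alpha-\alpha_k)$, with a small constant $c_2$ to be chosen. By (9), $\|F(x)-\Phi(x)\|=o(t)$ on $[-C_1,\lambda_--t^2]$.

Suppose that $\nu_k(D)>\lambda_--t^2$. Then (5) and (7) give $\rho^*\ge\rho_k-Ct$. For $l\le k$, let $x=\bar x_l(\rho_k)-C't$. If $C'$ is a large constant and $c_2$ is so small that $C't\le1$, then (6) yields
$$\phi_l(x)\le\rho_k-cC't+t\le\rho^*.$$
So $\nu_l(D)\ge x$ by (5). Summing over $l$ gives $\alpha\le\alpha_k+C'c_2(\alpha-\alpha_k)$, which is false for $c_2<1/C'$. ∎

## 4. Analysis of adaptive algorithms

An *algorithm* receives $H$ and all population parameters. It accesses $B$ only through *calls*. In each call it chooses a vector $y$ and requests either $By$ or $B^{-1}y$. Its choices may be randomized and may depend measurably on all earlier answers. All other computation is free.

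This covers the Davidson and Krylov–Schur methods of [8], also with preconditioners built from $H$, $\Sigma$ and solves with $B$. It does not cover shifted solves or access to individual observations.

For $0<\varepsilon\le1/2$, let $m^*(\varepsilon)$ be the least number of calls with which some algorithm returns $V$ satisfying $V^TV=I_k$ and $\operatorname{err}(V)\le\varepsilon$ with probability at least $1/2$. The probability is over both the data and the algorithm.

### 4.1. From adaptive calls to fixed constraints

For a bounded non-increasing function $f\ge0$, define
$$\Delta(\mathcal L)=\operatorname{tr}f(B)-\operatorname{tr}f(B_{\mathcal L}).$$
Cauchy interlacing gives $\Delta(\mathcal L)\ge0$. The next result holds for every SPD $\Sigma$ and every $N\ge p$.

**Proposition 5.** *Suppose that an algorithm makes $m<p$ calls and then selects a subspace $\mathcal M$ of codimension at most $d$. There is a random subspace $\mathcal N\subset\mathcal M$ such that*
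$$\mathbb E\,\Delta(\mathcal N)\le\sup\{\mathbb E\,\Delta(\mathcal L):\ \mathcal L\text{ deterministic},\ \operatorname{codim}\mathcal L\le3m+d\}.$$

*Proof.* Condition on $H$ and on the random choices of the algorithm, which are independent of $B$. We show by induction that, after $j$ calls and possibly some extra revealed information,
$$NB=L_j^T\operatorname{diag}(I_j,S_j)\,L_j,$$
with the following properties:

- $L_j$ is known and invertible.
- Conditionally on everything revealed, $S_j$ is a standard Wishart matrix of order $p-j$ with $N_j$ degrees of freedom, where $|N_j-N|\le j$.
- On a known subspace $\mathcal N_j$ of codimension at most $2j$, the first $j$ entries of $L_jy$ vanish and $\|L_jy\|^2=y^T\Sigma y$.

For $j=0$, take $L_0=\Sigma^{1/2}$. The next call can be answered by applying $S_j$ or $S_j^{-1}$ to one known unit vector. After a known rotation, this vector is $e_1$. Write
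$$S_j=\begin{bmatrix}s&w^T\\w&S'\end{bmatrix},\qquad y=\begin{bmatrix}y_1\\y'\end{bmatrix}.$$
We use the standard distributional facts for this partition [11, Thm. 3.2.10].

A product reveals $(s,w)$. The matrix $S_{j+1}=S'-ww^T/s$ is independent of $(s,w)$, and is standard Wishart with $N_j-1$ degrees of freedom. Moreover,
$$y^TS_jy=(sy_1+w^Ty')^2/s+y'^TS_{j+1}y'.$$

A solve reveals $\beta=S'^{-1}w$ and $\sigma=s-w^T\beta$. Here $\sigma$ is independent of $(\beta,S')$, and, given $S'$, the vector $\beta$ is centered Gaussian with covariance $S'^{-1}$. The conditional density of $S'$ is thus proportional to its original density times
$$(\det S')^{1/2}\exp(-\beta^TS'\beta/2).$$
With $K=(I+\beta\beta^T)^{1/2}$, it follows that $S_{j+1}=KS'K$ is conditionally standard Wishart with $N_j+1$ degrees of freedom. Moreover,
$$y^TS_jy=\sigma y_1^2+(y'+\beta y_1)^TK^{-1}S_{j+1}K^{-1}(y'+\beta y_1).$$

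In both cases $S_j=L^T\operatorname{diag}(1,S_{j+1})L$ for a known invertible $L$. This $L$ fixes all $y$ with $y_1=0$ and $y'\perp w$, respectively $y'\perp\beta$. Imposing these two constraints completes the induction.

Take $\mathcal N=\mathcal N_m\cap\mathcal M$. Conditionally on everything revealed, the quadratic form of $B$ on $\mathcal N$ has the law of
$$y\mapsto N^{-1}\sum_{i\le N_m}(y^Tx_i)^2,$$
where $x_1,x_2,\dots$ are fresh independent $\mathcal N_p(0,\Sigma)$ vectors. Put
$$B'=N^{-1}\sum_{i\le N}x_ix_i^T,\qquad\mathcal L=\mathcal N\cap\{x_{N+1},\dots,x_{N+m}\}^\perp.$$
On $\mathcal L$, the form above is at most that of $B'$. Interlacing and monotonicity of eigenvalues give $\mathbb E\operatorname{tr}f(B_{\mathcal N})\ge\mathbb E\operatorname{tr}f(B'_{\mathcal L})$. Finally, $B'$ has the law of $B$ and is independent of $\mathcal L$, whose codimension is at most $3m+d$. ∎

### 4.2. A bound for fixed constraints

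For $\operatorname{Im}z>0$, we now take
$$f(x)=-\pi^{-1}\arg(x-z).$$
This function decreases from $1$ to $0$, so $\operatorname{tr}f$ is a smoothed count of the eigenvalues below $\operatorname{Re}z$.

For real symmetric $R$ and SPD $J$, define
$$\Theta(R,J)=\pi^{-1}\sum_l\operatorname{arccot}\lambda_l(R,J),$$
where $\operatorname{arccot}$ takes values in $(0,\pi)$. Then $\pi\Theta(R,J)$ is an argument of $\det(R+\mathrm iJ)$. Let $U$ be an orthonormal basis of $\mathcal L^\perp$, let $Y$ have full column rank, and let $\rho>0$. With $G=G(z)$,

$$\Delta(\mathcal L)=\Theta(\operatorname{Re}U^TGU,\ \operatorname{Im}U^TGU),\tag{11}$$

$$\operatorname{tr}f(B-YY^T/\rho)-\operatorname{tr}f(B)=\Theta(\rho I-\operatorname{Re}Y^TGY,\ \operatorname{Im}Y^TGY).\tag{12}$$

Indeed, the identities
$$\frac{\det(B_{\mathcal L}-zI)}{\det(B-zI)}=\det(U^TGU),\qquad\frac{\det(B-YY^T/\rho-zI)}{\det(B-zI)}=\det(I-Y^TGY/\rho)$$
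give (11) and (12) modulo $2$. All four sides are continuous in $z$ and tend to zero as $\operatorname{Re}z\to-\infty$, so equality holds.

**Proposition 6.** *Let $z=z_\eta$ with $\zeta^2\le\eta\le c$. Every deterministic subspace $\mathcal L$ of codimension $d$ satisfies*
$$\mathbb E\,\Delta(\mathcal L)\le C(d\sqrt\eta+d^2\eta/k).$$

*Proof.* Write $U^TGU=R+\mathrm iJ=U^T\Pi(z)U+E$. By Proposition 3(b), with probability at least $1-p^{-2}$, all entries of $E$ have modulus at most $\sqrt{\eta/k}$. The exceptional event contributes at most $dp^{-2}$ to the expectation, since $\Delta(\mathcal L)\le d$.

Outside this event, (7) gives $\operatorname{tr}J\le Cd\sqrt\eta$. It also gives $\operatorname{Re}\Pi(z)\succeq2cI$. Hence $R\succeq cI$ on a subspace $\mathcal S$ of codimension
$$s\le C\|E\|_F^2\le Cd^2\eta/k.$$
By interlacing for the pair $(R,J)$, and since $\operatorname{arccot}t\le1/t$ for $t>0$,
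$$\Theta(R,J)\le s+\operatorname{tr}(R_{\mathcal S}^{-1}J_{\mathcal S})\le s+C\operatorname{tr}J.$$
Now apply (11). ∎

In the range $d\sqrt\eta=O(k)$, one constraint therefore removes only $O(\sqrt\eta)$ eigenvalues, on average, from a window of width $\eta$ at the edge.

### 4.3. A lower bound for the trace ratio value

Call an index $r\le k$ *admissible* if $k-r+1\ge c_0k$. When $k\le1/c_0$, the index $r=k$ is admissible.

**Theorem 7.** *Assume (A1)–(A3). Let $r$ be admissible, let $\delta=(\alpha-\alpha_r)_+$, and let $C(\delta+\zeta)\le\sqrt\eta\le c$. The output $V$ of any algorithm with at most $m$ calls satisfies*
$$\mathbb P(\operatorname{err}(V)\le c\eta)\le C(1+m/k)\sqrt\eta+o(1).\tag{13}$$
*Moreover, for every $\alpha$ allowed by (A1) and every $\varepsilon$,*
$$m^*(\varepsilon)+k\ge ck\min\big\{\varepsilon^{-1/2},\ (\alpha-\alpha_r)_+^{-1},\ p^{-\omega}(p/k)^{1/3}\big\}.\tag{14}$$

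*Proof.* We may assume $(m+k)\sqrt\eta\le k$, since otherwise (13) is trivial. In particular, $m+k=o(p)$. Take $z=z_\eta$.

*Step 1: a subspace decoupled from the output.* Make $k$ further calls to obtain $BV$. Apply Propositions 5 and 6 with $\mathcal M=\operatorname{span}(H,V,BV)^\perp$. They give $\mathcal N\subset\mathcal M$ with $\mathbb E\,\Delta(\mathcal N)\le C(m+k)\sqrt\eta$. By Markov's inequality, outside an event whose probability is bounded by the right-hand side of (13), both $\mathcal G$ and
$$\Delta(\mathcal N)\le c_0k/10$$
hold. We assume both from now on.

Let $Q$ have $\min\{k,g-1\}$ orthonormal columns whose span contains the range of $H^TV$. Put $D'=B-HQQ^TH^T/\rho^*$. The compression of $D'$ to $\operatorname{span}(V)\oplus\mathcal N$ is $\operatorname{diag}(V^TDV,B_{\mathcal N})$. Interlacing therefore gives

$$\operatorname{tr}f(V^TDV)\le\big[\operatorname{tr}f(D')-\operatorname{tr}f(B)\big]+\Delta(\mathcal N).\tag{15}$$

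*Step 2: the contribution of the group means.* The number $\sqrt{\lambda_--z}$ has nonnegative real part, and its imaginary part is at most $-\sqrt\eta$. By (7), for a constant $c_1>0$,
$$\operatorname{Re}\Phi(z)-\operatorname{Im}\Phi(z)\preceq\Phi(\lambda_-)-2c_1\sqrt\eta\,I.$$
Let $E=F(z)-\Phi(z)$. By (9), only $o(k)$ eigenvalues of $\operatorname{Re}E-\operatorname{Im}E$ exceed $c_1\sqrt\eta$. Also, $\Phi(\lambda_-)\preceq\rho_rI$ on a subspace of codimension at most $r-1$. Finally, Proposition 4(a) and the lower bound on $\eta$ give $\rho^*\ge\rho_r-c_1\sqrt\eta$. Together, these facts show that
$$\rho^*I-\operatorname{Re}F(z)\succeq-\operatorname{Im}F(z)$$
on a subspace of codimension at most $r-1+o(k)$.

Apply (12) with $Y=HQ$. The resulting pair has at most $k$ eigenvalues, of which at most $r-1+o(k)$ lie below $-1$. Since $\operatorname{arccot}(-1)=3\pi/4$,

$$\operatorname{tr}f(D')-\operatorname{tr}f(B)\le\tfrac34k+\tfrac14(r-1)+o(k)\le k-\tfrac14c_0k+o(k).\tag{16}$$

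*Step 3: the Ritz values.* Let $\theta_l=\nu_l(V^TDV)$. By (15) and (16),
$$\sum_{l\le k}(1-f(\theta_l))\ge c_0k/8.$$
For $x\le\lambda_-+\eta/2$, we have $1-f(x)\le2\vartheta/\pi\le c_0/16$. Hence at least $c_0k/16$ of the $\theta_l$ exceed $\lambda_-+\eta/2$.

On the other hand, (4) and (10) give $\nu_l(D)\le\lambda_-+\eta/4$ for all $l\le k$. As $\theta_l\ge\nu_l(D)$ for every $l$, we obtain $e(V)\ge c_0k\eta/64$. By (3), $\operatorname{err}(V)>c\eta$. This proves (13).

For (14), take $\sqrt\eta=C'(\sqrt\varepsilon+\delta+\zeta)$ with $C'$ large. If this exceeds the permitted range, then (14) holds trivially for small $c$. Otherwise, a success probability of $1/2$ in (13) forces $m+k\ge ck/\sqrt\eta$. ∎

### 4.4. A lower bound for the approximate solution

The term $\varepsilon^{-1/2}$ disappears if the goal is the subspace itself, even at a fixed accuracy.

**Corollary 8.** *Let $r$ be admissible. There is a constant $\sigma>0$ with the following property. Suppose that an algorithm makes at most $m$ calls and, with probability at least $1/2$, returns $V$ with $\tan\angle(V,V^*)\le\sigma$ for a maximizer $V^*$ of (1). Then*
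$$m+k\ge ck\min\big\{(\alpha-\alpha_r)_+^{-1},\ p^{-\omega}(p/k)^{1/3}\big\}.$$

*Proof.* Work on $\mathcal G$, write $\nu_j=\nu_j(D)$, and choose $[V^*\ V_\perp]$ as an eigenbasis of $D$. The span of $V$ equals that of $V^*+V_\perp Y$, with $\|Y\|\le\sigma$. If $v_j$ denotes the $j$th eigenvector, then
$$e(V)=\sum_{j>k}(\nu_j-\nu_k)\|V^Tv_j\|^2+\sum_{l\le k}(\nu_k-\nu_l)(1-\|V^Tv_l\|^2)\le\sum_{l\le k<j}(\nu_j-\nu_l)Y_{jl}^2.\tag{17}$$

Since $\nu_k\ge-\alpha$, the number $L=\nu_p-\nu_k+1$ is at most $C$. For $q\ge1$, define a polynomial $P$ of degree $q$ by
$$P(\nu_k+L\sin^2t)=\frac{\sin((2q+1)t)}{(2q+1)\sin t}.$$
On $[\nu_k,\nu_p]$, we have $|P|\le1$ and $(x-\nu_k)P(x)^2\le L/q^2$. All zeros of $P$ are real and exceed $\nu_k$, and $P'(\nu_k)=-2q(q+1)/(3L)$. Hence $P(x)\ge1+cq^2(\nu_k-x)$ for $x\le\nu_k$.

Applying $P(D)$ multiplies $Y_{jl}$ by $P(\nu_j)/P(\nu_l)$. By (17) and (3), the span of $P(D)V$ has relative error at most $C\sigma^2/q^2$. It lies in the span of the blocks $B^j[H\ V]$, $0\le j\le q$. Maximizing $\rho$ over that space attains at least this accuracy, with at most $Ckq$ further calls.

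Take $\sqrt\eta=C(\delta+\zeta)$ as in Theorem 7; the claim is trivial unless this number is small. With $q=\lceil\sqrt{\sigma/\eta}\,\rceil$, the error is at most $C\sigma\eta$. For small $\sigma$, (13) then gives
$$\tfrac12-o(1)\le C(1+m/k)\sqrt\eta+C\sqrt\sigma.$$
Choosing $\sigma$ small enough proves the claim. ∎

## 5. A block Krylov method

Because $A=HH^T$, a block Krylov space of $B$ whose starting block contains $H$ serves for every value of $\rho$. We combine this space with the extraction step of [8].

**Algorithm 1** (Block Krylov method for TR).
**Input:** $H$, $B$, $\alpha$, $k$, block size $b$, depth $q$. **Output:** An approximate maximizer $V$.

1. Draw a standard Gaussian $p\times b$ matrix $\Omega$.
2. Form $\mathcal U=\operatorname{span}\{B^j[H\ \Omega]:0\le j<q\}$ and project $A$ and $B$ onto $\mathcal U$.
3. Return a maximizer of (1) subject to $\operatorname{span}(V)\subset\mathcal U$.

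The method uses at most $q(b+g)$ products and no solves. Its analysis is the standard Chebyshev argument (cf. [12, 14]).

**Proposition 9.** *Let $k+g\le b\le p/2$, $\ 0<\eta\le1$ and $q\ge C\eta^{-1/2}\log(p/\varepsilon)$. With probability $1-o(1)$, Algorithm 1 gives $\operatorname{err}(V)\le C\eta+\varepsilon$. On the same event, $\operatorname{err}(V)\le\varepsilon$ if $\nu_{b+1}(D)-\nu_k(D)\ge\eta$.*

*Proof.* Work on $\mathcal G$. Let $(\nu_j,v_j)$ be the eigenpairs of $D$, and let $W=[v_1,\dots,v_b]$. The matrix $W^T\Omega$ is standard Gaussian, so $Y=\Omega(W^T\Omega)^{-1}$ has norm at most $p^2$ with probability $1-o(1)$. Its $j$th column $y_j$ is $v_j$ plus a combination of $v_{b+1},\dots,v_p$.

Fix $l\le k$. Let $P$ be the Chebyshev polynomial of degree $q-1$ for the interval
$$\mathcal J=[\max\{\nu_l+\eta,\nu_{b+1}\},\ \|B\|+2].$$
By (4), $\nu_{b+1}>0$, so $\mathcal J$ has bounded length. Thus $|P|\le1$ on $\mathcal J$, while $|P(x)|\ge\frac12e^{c(q-1)\sqrt\eta}$ for $x\le\nu_l$.

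The vectors $P(D)y_j/P(\nu_j)$, $j\le l$, span an $l$-dimensional subspace of $\mathcal U$. For a unit vector in this subspace, the component belonging to eigenvalues in $\mathcal J$ has norm at most $2p^2e^{-c(q-1)\sqrt\eta}$. All its other components belong to eigenvalues below $\nu_l+\eta$. Under the gap hypothesis, they belong to eigenvalues at most $\nu_l$.

As $\|D\|\le Ck$, the $l$th smallest Ritz value of $D$ on $\mathcal U$ is at most $\nu_l+\eta+\varepsilon\nu_1(B)$. The term $\eta$ can be dropped under the gap hypothesis. Sum over $l$ and apply (3) to the Ritz vectors. Step 3 of the algorithm does at least as well as these vectors. ∎

**Theorem 10.** *Assume (A1)–(A3). With suitable $b$ and $q$, Algorithm 1 achieves $\operatorname{err}(V)\le\varepsilon$ with probability $1-o(1)$, using at most*
$$Ck\log(p/\varepsilon)\,\min\big\{\varepsilon^{-1/2},\ p^{\omega}(p/k)^{1/3}\big\}\tag{18}$$
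*products. If $\alpha-\alpha_k\ge p^\omega(k^2/p)^{1/3}$, then $Ck\log(p/\varepsilon)/(\alpha-\alpha_k)$ products suffice.*

*Proof.* For the first term in (18), apply Proposition 9 with $b=k+g$, $\eta=c\varepsilon$ and accuracy $\varepsilon/2$.

For the second term, take $b=\lceil p^{3\omega/2}k\rceil=o(p)$. By (4) and Proposition 3(a),
$$\nu_{b+1}(D)-\nu_k(D)\ge\nu_{b+2-g}(B)-\nu_k(B)\ge c(b/p)^{2/3}.$$
The cost is then at most $Cb^{2/3}p^{1/3}\log(p/\varepsilon)$.

For the last claim, take $b=k+g$. Then $\nu_{b+1}(D)\ge\nu_1(B)\ge\lambda_--o(\zeta^2)$. By Proposition 4(b), the gap hypothesis holds with $\eta=c(\alpha-\alpha_k)^2$. ∎

Combining the two theorems gives the precise form of (2).

**Corollary 11.** *Assume (A1)–(A3). Suppose that $k\le1/c_0$, or that $\alpha\le\alpha_r$ for some admissible $r$. Put*
$$\Psi=\min\big\{\varepsilon^{-1/2},\ (\alpha-\alpha_k)_+^{-1},\ (p/k)^{1/3}\big\}.$$
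*For all sufficiently large $p$, uniformly in $\alpha$ and $\varepsilon$,*
$$p^{-\omega}k\Psi\le m^*(\varepsilon)+k\le p^{\omega}k\Psi\log(1/\varepsilon).$$
*If also $\Psi\le p^{-\omega}(p/k)^{1/3}$, then $\ ck\Psi\le m^*(\varepsilon)+k\le Ck\Psi\log(p/\varepsilon)$.*

*Proof.* Apply Theorems 7 and 10 with $\omega/4$ in place of $\omega$, and note that $\Psi\ge c$. If $\alpha\le\alpha_r$, then also $\alpha\le\alpha_k$, and the bounds follow from (14) and (18).

If $k\le1/c_0$, take $r=k$ in (14). For the upper bound, either the last claim of Theorem 10 applies, or $(\alpha-\alpha_k)_+^{-1}\ge cp^{-\omega/4}(p/k)^{1/3}$. In the latter case (18) suffices. ∎

For comparison, $B$ is well conditioned in this model. Conjugate gradients therefore compute $B^{-1}H$, the quantity needed for FDA, to relative accuracy $\varepsilon$ with $O(g\log(1/\varepsilon))$ products.

## 6. Regularization and the eigengap

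The eigengap monitored in [8] separates the $k$th and $(k+1)$st largest eigenvalues of $A-\rho^*(B+\alpha I)$. In our notation,
$$\operatorname{gap}=\rho^*(\nu_{k+1}(D)-\nu_k(D)).$$
For the standard choice $k=g-1$, with $g$ bounded, it opens quadratically at the threshold.

**Corollary 12.** *Let $k\le1/c_0$. With probability $1-o(1)$,*
$$\operatorname{gap}\le C\big((\alpha-\alpha_k)_+^2+p^{2\omega-2/3}\big).$$
*If $k=g-1$ and $\alpha-\alpha_k\ge p^\omega(k^2/p)^{1/3}$, then also $\operatorname{gap}\ge c(\alpha-\alpha_k)^2$.*

*Proof.* With probability $1-o(1)$, the event $\mathcal G$ holds and $c\le\|A\|\le C$. Then $c\le\rho^*\le C$ and $\operatorname{gap}\le C$.

Put $t=C'((\alpha-\alpha_k)_++\zeta)$ with $C'$ large. For the upper bound, we may assume that $t$ is small. If $k\le g-1$, then (7), (9) and Proposition 4(a) give
$$\phi_k(\lambda_--t^2)\le\rho_k-ct+\zeta\le\rho^*.$$
If $k\ge g$, then $\phi_k=0$. In both cases, (5) gives $\nu_k(D)\ge\lambda_--t^2$. By (4) and (10), $\nu_{k+1}(D)\le\lambda_-+\zeta^2$, which proves the upper bound.

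For $k=g-1$, (4) gives $\nu_{k+1}(D)\ge\nu_1(B)$. The lower bound follows from (10) and Proposition 4(b). ∎

The threshold involves population quantities. A value of $\alpha$ that guarantees a gap can also be read from the data, by prescribing $\rho^*$ first and computing $\alpha$ afterwards. This needs none of the assumptions of Section 3.

**Proposition 13.** *Let $B$ be SPD, let $A=HH^T$ have rank at least $k$, and let $\tau\ge0$. Set*
$$\rho=\lambda_k(A,B+\tau I),\qquad\alpha=-\frac1k\sum_{l\le k}\nu_l(D(\rho)).$$
*Then $\alpha\ge\tau$, problem (1) has optimal value $\rho$, and*
$$\operatorname{gap}\ge(\nu_1(B)+\tau)\,\big(\lambda_k(A,B+\tau I)-\lambda_{k+1}(A,B+\tau I)\big).$$

*Proof.* By (5), $\nu_k(D(\rho))=-\tau$, so $\alpha\ge\tau$. By the definition of $\alpha$, the maximum of $\operatorname{tr}(V^T[A-\rho(B+\alpha I)]V)$ over $V^TV=I_k$ is zero. Hence $\rho^*=\rho$.

Write $\nu=\nu_1(B)$ and $x=\nu_{k+1}(D)\ge-\tau$. Then
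$$\operatorname{gap}=\rho(\nu+\tau)-\rho(\nu-x).$$
If $x\ge\nu$, the claim follows. Otherwise, (5) gives $\rho=\phi_{k+1}(x)$. Since
$$(B-xI)^{-1}\preceq\frac{\nu+\tau}{\nu-x}\,(B+\tau I)^{-1},$$
we obtain $\rho(\nu-x)\le(\nu+\tau)\,\phi_{k+1}(-\tau)$, as required. ∎

With this choice, TR reduces to one FDA problem followed by one fixed eigenvalue problem. If $k$ equals the rank of $A$, the gap is at least $\rho^*(\nu_1(B)+\tau)$. The proposition concerns computation only and makes no claim about classification accuracy.

In the synthetic experiment of [8], the symmetry of the groups makes $\Phi(x)$ a multiple of the identity. Formula (8) then gives $\alpha_k<0$, in line with the low cost observed there. The small gaps and high costs on real data resemble the regime $\alpha<\alpha_k$. This is an interpretation, since those data do not follow our model.

## 7. Conclusions

Under (A1)–(A3) and for bounded $k$, we have determined the matrix-vector complexity of TR for all accuracies and all bounded regularization parameters, up to the factors in Corollary 11. At a fixed distance above $\alpha_k$, logarithmically many products suffice. At or below $\alpha_k$, even a fixed small subspace error requires $p^{1/3-o(1)}$ calls, whether these are products or exact solves with $B$.

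For growing $k$, the cost of high accuracy is of order $k^{2/3}p^{1/3}$, up to the same factors, whenever $\alpha\le\alpha_r$ for an admissible $r$. For larger $\alpha$, our upper and lower bounds need not match when $k$ grows. Closing that range, removing the factors $p^{o(1)}$, and treating non-Gaussian data remain open.
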